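\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rm}{R_{\max}}
\newcommand{\Vm}{V_{\max}}

\title{A One-Stage Proof of the Corrected Sample Complexity Bound\\ for Hidden-Parameter Block MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Sodhani, Khetarpal and Pineau bound the error of a $Q$-function that is estimated through a state abstraction from data shared across tasks. As printed, their bound is false: its approximation term lacks a factor $1/(1-\gamma)$, and a two-state example violates it for every estimator. We prove the corrected bound, with the original statistical term, by an argument simpler than the standard one. The standard proof solves an intermediate abstract MDP and analyzes approximation and estimation separately. Ours applies Hoeffding's inequality to the blockwise maximum and minimum of the true value function, and then needs a single contraction argument. Clipping these two functions gives the optimal approximation term, and proves the printed bound for exactly those parameters at which it holds. The argument also extends to dependent samples.
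\end{abstract}

\section{Introduction}

A basic question in multi-task reinforcement learning is how accurately one task can be solved from compressed observations and from experience gathered in related tasks. \citet{zhang} study it in the \emph{hidden-parameter block MDP} (HiP-BMDP). An encoder $\phi$ merges observations whose rewards differ by at most $\epsilon_R$ and whose encoded transitions differ by at most $\epsilon_T$. The task is known up to an error $\epsilon_\theta$. Write
\begin{equation}\label{eq:etat}
\eta:=\epsilon_R+\gamma(\epsilon_T+\epsilon_\theta)\frac{\Rm}{2(1-\gamma)},
\qquad
t:=\frac{\Rm}{1-\gamma}\sqrt{\frac{1}{2n}\log\frac{2|\phi(\X)||\A|}{\delta}},
\end{equation}
where $n$ is the smallest number of samples of any abstract state-action pair. Their main theorem (their Theorem 4) asserts that, with probability at least $1-\delta$, the sup-norm error $e$ of the estimated optimal $Q$-function satisfies
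\begin{equation}\label{eq:printed}
e\le \eta+\frac{t}{1-\gamma}.
\end{equation}
Their $Q$ error and transfer bounds are the noiseless versions of this claim.

We cannot prove \eqref{eq:printed} in general, because it is false (Section~\ref{sec:examples}). The quantity $\eta$ bounds the error of one Bellman backup, and this error accumulates over the horizon. The correct statement is
\begin{equation}\label{eq:correct}
e\le\frac{\eta+t}{1-\gamma}.
\end{equation}
For a single task this form is known \citep{jiang15,jiang18}. The simplest proof we know, which \citet{zhang} also follow, has two stages. It introduces the optimal value function of a population abstract MDP. One contraction argument compares this function with the true one, and a second compares it with the empirical one.

The intermediate value function is there to give Hoeffding's inequality a nonrandom function of the abstract state. In this work we observe that the true value function already supplies two such functions: its maximum and its minimum over each block of $\phi$. They bracket the true value, and both lie within $e$ of the empirical value. So one can pass directly from the true Bellman equation to the empirical one and obtain $e\le\eta+t+\gamma e$.

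\textbf{Key contributions} are this one-stage proof of \eqref{eq:correct}, given in full in Appendix~\ref{app:main}, and an exact description of the parameters for which \eqref{eq:printed} holds. Small changes to the same proof give the optimal approximation term and remove the independence assumption.

\section{Background}

We collect the notation and the standard facts that the proofs use.

A finite discounted \textbf{Markov decision process} (MDP) has actions $\A$, discount $\gamma\in[0,1)$, and rewards in $[0,\Rm]$ with $\Rm>0$. Put $\Vm:=\Rm/(1-\gamma)$. The optimal value functions take values in $[0,\Vm]$ and satisfy the Bellman equations \citep{puterman}
\[
Q^*(x,a)=R(x,a)+\gamma\,\E_{x'\sim T(x,a)}V^*(x'),\qquad V^*(x)=\max_aQ^*(x,a).
\]

A \textbf{hidden-parameter MDP} \citep{doshi} is a family of MDPs with a common reward and with dynamics $T_\theta$ indexed by a task parameter $\theta$. In a \textbf{block MDP} \citep{du}, the agent sees an observation $x\in\X$ that determines the latent state. The observations therefore form an MDP themselves, which is the only consequence of the block structure we need.

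\textbf{Hoeffding's inequality} \citep{hoeffding} states that the average of $m$ independent variables in $[0,b]$ exceeds its mean by $u>0$ or more with probability at most $\exp(-2mu^2/b^2)$. The same bound holds for the lower tail. Appendix~\ref{app:dep} uses the underlying lemma: if $Y\in[0,b]$, then $\E\exp(\lambda(Y-\E Y))\le\exp(\lambda^2b^2/8)$ for all real $\lambda$.

\section{The HiP-BMDP Setting}

Section~\ref{sec:model} fixes the model, Section~\ref{sec:learn} describes the estimator, and Section~\ref{sec:theory} states the bounds.

\subsection{The Model}\label{sec:model}

Task $\theta$ is a finite MDP $\M_\theta$ on $\X$ with reward $R$ and dynamics $T_\theta$. Fix an encoder $\phi$ and put $\Z:=\phi(\X)$. Let $\Phi T_\theta(x,a)$ be the law of $\phi(x')$ for $x'\sim T_\theta(x,a)$. Define
\[
\epsilon_R:=\sup|R(x,a)-R(y,a)|,\qquad
\epsilon_T:=\sup\|\Phi T_\theta(x,a)-\Phi T_\theta(y,a)\|_1,
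\]
where the suprema run over all tasks, all actions, and all $x,y$ with $\phi(x)=\phi(y)$.

\citet{zhang} calibrate the task parameter by a Wasserstein distance between dynamics. Their proof uses the calibration in the following form, which we take as our assumption.

\begin{assumption}[Task distance]\label{as:task}
For all $x,a,\theta,\theta'$, we have $\|\Phi T_\theta(x,a)-\Phi T_{\theta'}(x,a)\|_1\le\|\theta-\theta'\|_1$.
\end{assumption}

An abstract model averages rewards and transitions within each block. We allow it to average over tasks as well. A pair $(z,a)\in\Z\times\A$ is called a \emph{cell}.

\begin{definition}[Abstract model]\label{def:model}
Rewards $\bar R$ and transitions $\bar T$ on $\Z$ form an \emph{$\epsilon_\theta$-model of task $\theta$} if each cell $(z,a)$ has a probability distribution $w$ on pairs $(y,\theta')$ with $\phi(y)=z$ such that
\[
\bar R(z,a)=\E_wR(y,a),\qquad \bar T(z,a)=\E_w\Phi T_{\theta'}(y,a),\qquad \E_w\|\theta'-\theta\|_1\le\epsilon_\theta .
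\]
\end{definition}

The model $\bar\M_{\hat\theta}$ of \citet{zhang} is the case $\theta'=\hat\theta$, with $\epsilon_\theta=\|\hat\theta-\theta\|_1$. For a function $g$ on $\Z\times\A$, we write $[g](x,a):=g(\phi(x),a)$ for its lift to observations.

\subsection{Learning from a Replay Buffer}\label{sec:learn}

The buffer $D$ consists of encoded transitions $(z_i,a_i,r_i,z_i')$ with $r_i\in[0,\Rm]$. Let $D_{z,a}$ be the set of indices in cell $(z,a)$, and let $n_\phi(D):=\min_{z,a}|D_{z,a}|$, assumed positive. The empirical MDP $\bar\M^D$ uses the average reward and the transition frequencies of each cell.

\begin{assumption}[Sampling]\label{as:data}
The cells $(z_i,a_i)$ are fixed or conditioned on, and the outcomes $(r_i,z_i')$ are independent. The expected rewards and transitions of $\bar\M^D$ form an $\epsilon_\theta$-model of the target task $\theta$.
\end{assumption}

This covers independent data that are unbiased for $\bar\M_{\hat\theta}$, which the concentration step of \citet{zhang} requires. It also covers a buffer pooled from any number of tasks $\theta_i$. In that case $\epsilon_\theta$ is the largest cell average of $\|\theta_i-\theta\|_1$.

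\subsection{Theoretical Analysis}\label{sec:theory}

Assumption~\ref{as:task} is in force throughout, and $\eta$ and $t$ are as in \eqref{eq:etat}.

\paragraph{Value Bounds.}
We begin with the case in which the abstract model is known exactly.

\begin{theorem}[$Q$ error]\label{thm:q}
If $\bar\M$ is an $\epsilon_\theta$-model of task $\theta$, then
\[
\big\|Q^*_{\M_\theta}-[Q^*_{\bar\M}]\big\|_\infty\le\frac{\epsilon_R}{1-\gamma}+\gamma(\epsilon_T+\epsilon_\theta)\frac{\Rm}{2(1-\gamma)^2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. A model of one task is also a model of any other task, with a larger error.

\begin{theorem}[Transfer bound]\label{thm:transfer}
If $\bar\M$ is an $\epsilon_{\theta_i}$-model of task $\theta_i$, then for every task $\theta_j$,
\[
\big\|Q^*_{\M_{\theta_j}}-[Q^*_{\bar\M}]\big\|_\infty\le\frac{\epsilon_R}{1-\gamma}+\gamma\big(\epsilon_T+\epsilon_{\theta_i}+\|\theta_i-\theta_j\|_1\big)\frac{\Rm}{2(1-\gamma)^2}.
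\]
\end{theorem}

Indeed, by the triangle inequality $\bar\M$ is an $(\epsilon_{\theta_i}+\|\theta_i-\theta_j\|_1)$-model of $\theta_j$, so Theorem~\ref{thm:q} applies.

\paragraph{Finite Sample Analysis.}
The next result is the corrected main theorem. Its last term is exactly that of \citet{zhang}, and the number of tasks does not appear.

\begin{theorem}[Sample complexity]\label{thm:main}
Let $\delta\in(0,1)$. Under Assumption~\ref{as:data}, with probability at least $1-\delta$,
\[
\big\|Q^*_{\M_\theta}-[Q^*_{\bar\M^D}]\big\|_\infty\le
\frac{\epsilon_R}{1-\gamma}+\gamma(\epsilon_T+\epsilon_\theta)\frac{\Rm}{2(1-\gamma)^2}
+\frac{\Rm}{(1-\gamma)^2}\sqrt{\frac{1}{2n_\phi(D)}\log\frac{2|\Z||\A|}{\delta}} .
\]
\end{theorem}

The proof in Appendix~\ref{app:main} does not rely on Theorem~\ref{thm:q}. That theorem is the noiseless case of the same argument.

\paragraph{Refinements.}
Neither of the following results is needed for Theorem~\ref{thm:main}. Put $\tau:=(\epsilon_T+\epsilon_\theta)/2$, so that $\eta=\epsilon_R+\gamma\tau\Vm$.

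\begin{theorem}[Optimal approximation term]\label{thm:sharp}
The bound of Theorem~\ref{thm:main} can be replaced by
\[
c:=\frac{\eta+t}{1-\gamma+\gamma\tau},\qquad\text{where $t$ is evaluated at } n=n_\phi(D).
\]
The bound of Theorem~\ref{thm:q} can be replaced by the same expression with $t=0$.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. For the last result, we drop Assumption~\ref{as:data} and collect a fixed total number of transitions sequentially. Each triple $(\theta_i,x_i,a_i)$ may depend on the past in any way. Given the past and this triple, $r_i$ has mean $R(x_i,a_i)$ and $x_i'\sim T_{\theta_i}(x_i,a_i)$. The buffer stores $z_i=\phi(x_i)$ and $z_i'=\phi(x_i')$.

\begin{theorem}[Dependent samples]\label{thm:dep}
Fix $\theta$, $\epsilon_\theta$, $n\ge1$ and $\delta\in(0,1)$. Let $G$ be the event that every cell has at least $n$ samples and that every cell average of $\|\theta_i-\theta\|_1$ is at most $\epsilon_\theta$. Then
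\[
\Pr\Big(G\ \text{ and }\ \big\|Q^*_{\M_\theta}-[Q^*_{\bar\M^D}]\big\|_\infty>\frac{\eta+t}{1-\gamma+\gamma\tau}\Big)\le\delta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:dep}.

\section{Examples \& Results}\label{sec:examples}

We now show that the correction is necessary. In both examples the observations equal the latent states, and rewards are deterministic.

\textbf{No Estimator Satisfies the Printed Bound.}
Take one task, $\gamma=0.9$, $\Rm=1$, and two absorbing observations $x_1,x_2$ merged by $\phi$. There are two actions, with
\[
R(x_1,a_1)=1,\qquad R(x_2,a_1)=0,\qquad R(x_1,a_2)=R(x_2,a_2)=\tfrac12 .
\]
Then $\epsilon_R=1$, $\epsilon_T=\epsilon_\theta=0$ and $\eta=1$. The right side of \eqref{eq:printed} is at most $2$ once $n\ge5000\log(4/\delta)$. But $Q^*(x_1,a_1)=10$ and $Q^*(x_2,a_1)=4.5$. Hence every function of $(\phi(x),a)$ has error at least $2.75$, and \eqref{eq:printed} fails with probability one. The example also refutes the single-task bound in Appendix~A of \citet{zhang}, which is where the factor is lost.

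One might instead read their bracket notation as the true $Q$-function of the learned policy. The bound still fails. A policy $\pi$ that sees only $\phi(x)$ acts identically at $x_1$ and $x_2$, and for either action the two rewards sum to $1$. Thus $V^\pi(x_1)+V^\pi(x_2)=10$, whereas $V^*(x_1)+V^*(x_2)=15$. At one of the two observations, $Q^*-Q^\pi=\gamma(V^*-V^\pi)\ge2.25$.

\textbf{The Approximation Term Is Attained.}
We adapt the tightness example of \citet{lobel}. Let $\epsilon_R\le\Rm$ and $\tau\le1$. There is one action, and there are three observations $x_1,x_2,\bot$. The encoder merges only $x_1$ and $x_2$. The rewards are $\Rm$, $\Rm-\epsilon_R$ and $0$ respectively, and $\bot$ is absorbing.

In task $u\in[0,\epsilon_\theta]$, observation $x_1$ moves to $\bot$ with probability $u/2$, and $x_2$ does so with probability $(\epsilon_T+u)/2$. Otherwise they stay put. The abstraction errors are exactly $\epsilon_R$ and $\epsilon_T$. The largest $\ell_1$ distance between the dynamics of tasks $u$ and $u'$ is $|u-u'|$, and this is also their Wasserstein distance for one-hot states.

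Let the target be $\theta=0$, so that $Q^*_{\M_\theta}(x_1)=\Vm$. Draw $n$ independent samples from each of $x_2$ and $\bot$ in task $\hat\theta=\epsilon_\theta$. The fraction $\hat\tau$ of samples from $x_2$ that move to $\bot$ tends to $\tau$ almost surely. The error at $x_1$ is therefore
\begin{equation}\label{eq:tight}
\Vm-\frac{\Rm-\epsilon_R}{1-\gamma+\gamma\hat\tau}\ \longrightarrow\ \frac{\eta}{1-\gamma+\gamma\tau}.
\end{equation}
This matches Theorem~\ref{thm:sharp}, and the population model attains the limit exactly.

For instance, take $\epsilon_R=\epsilon_T=0$, $\epsilon_\theta=0.2$, $\gamma=0.9$ and $\Rm=1$. The limit is about $4.74$, while $\eta=0.9$. So the printed $Q$ error and transfer bounds fail even for an exact bisimulation. The example also shows that $\epsilon_\theta$ must account for the tasks that produced the data: more samples from another task do not remove the bias.

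\textbf{When the Printed Bound Holds.}
The upper and lower bounds together settle the original statement.

\begin{corollary}\label{cor}
Fix $\gamma$, $\Rm$, $\epsilon_R\le\Rm$, $\epsilon_T$, $\epsilon_\theta$ and $\delta\in(0,1)$. Inequality \eqref{eq:printed} holds with probability at least $1-\delta$, for all families and buffers satisfying Assumptions~\ref{as:task} and~\ref{as:data} with these parameters, if and only if $\gamma=0$, or $\eta=0$, or $\epsilon_T+\epsilon_\theta\ge2$.
\end{corollary}

\begin{proof}
If $\gamma=0$ or $\eta=0$, then \eqref{eq:printed} coincides with \eqref{eq:correct}. If $\tau\ge1$, Theorem~\ref{thm:sharp} gives $e\le\eta+t$, which implies \eqref{eq:printed}. In every other case the limit in \eqref{eq:tight} exceeds $\eta$, while the right side of \eqref{eq:printed} tends to $\eta$. The failure probability then tends to one.
\end{proof}

\section{Related Work}

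The closest work is the \textbf{finite-sample analysis of abstractions} by \citet{jiang15} and \citet{jiang18}; see also \citet{chen}. The single-task form of \eqref{eq:correct} and the one-step estimate in Step~1 of our proof come from this line of work. The table compares their two-stage argument with ours. That argument is already short, and our simplification is to remove one of its stages with no loss in the constants.

\begin{center}
\begin{tabular}{lcc}
\toprule
 & Two-stage proof & Appendix~\ref{app:main}\\
\midrule
Optimal value functions used & 3 & 2\\
Contraction arguments & 2 & 1\\
Separate approximation theorem needed & yes & no\\
Test functions depend on the sampling weights & yes & no\\
\bottomrule
\end{tabular}
\end{center}

\textbf{Concentration against a fixed value function} is an old idea \citep{kearns}. For aggregated $Q$-learning, \citet{dong} apply it to the true $V^*$ and measure the abstraction error by the oscillation of $Q^*$ within blocks. Upper and lower values over blocks appear in the planning literature \citep{tvr,dean}. We have not seen the blockwise extremes used as the test functions in the sampling argument.

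The \textbf{tight simulation lemma} of \citet{lobel} is the source of the denominator $1-\gamma+\gamma\tau$. They treat a fixed policy in two MDPs on one state space, by tracking the overlap of the state distributions over time. Our clipping argument obtains this denominator with abstraction and sampling included.

For \textbf{dependent and pooled data}, \citet{starre} show that abstraction makes trajectory samples dependent, and they use martingales to bound the $\ell_1$ error of the whole transition model. That error scales as $\sqrt{|\Z|/n}$. \citet{engelen} apply this bound to safe policy improvement, and also state a variant logarithmic in $|\Z|$ through a reduction of the branching factor. Theorem~\ref{thm:dep} controls only the optimal $Q$-function, and keeps the constants of the independent case. The bias caused by pooling tasks was studied by \citet{lazaric}.

\section{Discussion}

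The sample complexity bound for HiP-BMDPs needs an additional factor $1/(1-\gamma)$ in its approximation term. Once corrected, it follows from one chain of inequalities and its mirror image. The two test functions in this chain depend only on the target task and the encoder, which is why pooled and dependent data need so little extra work.

As in the original analysis, the encoder must be fixed independently of the buffer, and the probability statement concerns one target task at a time. Our optimality claim concerns only the approximation term for the empirical model. We make no such claim for the statistical term.

\appendix

\section{Proof of the Main Bound}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Q,V$ be the optimal value functions of $\M_\theta$, and let $\hat Q,\hat V$ be those of $\bar\M^D$. Put $e:=\|Q-[\hat Q]\|_\infty$ and $n:=n_\phi(D)$. For $f:\Z\to[0,\Vm]$, define the true and empirical backups
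\[
Bf(x,a):=R(x,a)+\gamma\langle\Phi T_\theta(x,a),f\rangle,\qquad
\hat Bf(z,a):=\frac1{|D_{z,a}|}\sum_{i\in D_{z,a}}\big(r_i+\gamma f(z_i')\big).
\]
Then $\hat Q=\hat B\hat V$. For nonrandom $f$, let $\bar Bf:=\E\hat Bf=\bar R+\gamma\langle\bar T,f\rangle$, where $(\bar R,\bar T)$ is the $\epsilon_\theta$-model of Assumption~\ref{as:data}.

\emph{Step 1: bias.} Let $z=\phi(x)$. For $\phi(y)=z$, the definition of $\epsilon_T$ and Assumption~\ref{as:task} give
\[
\|\Phi T_\theta(x,a)-\Phi T_{\theta'}(y,a)\|_1\le\epsilon_T+\|\theta-\theta'\|_1 .
\]
Averaging over $w$ yields $\|\Phi T_\theta(x,a)-\bar T(z,a)\|_1\le\epsilon_T+\epsilon_\theta$. Likewise $|R(x,a)-\bar R(z,a)|\le\epsilon_R$. Suppose $f$ takes values in an interval of length $s$. Subtracting the midpoint from $f$ does not change a difference of expectations, so
\begin{equation}\label{eq:bias}
|Bf(x,a)-\bar Bf(z,a)|\le\epsilon_R+\gamma(\epsilon_T+\epsilon_\theta)\frac s2 .
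\end{equation}
For $s=\Vm$ the right side is $\eta$.

\emph{Step 2: noise.} Define the nonrandom functions
\[
U(z):=\max_{\phi(x)=z}V(x),\qquad L(z):=\min_{\phi(x)=z}V(x).
\]
In each cell, $\hat BU$ and $\hat BL$ are averages of at least $n$ independent variables in $[0,\Rm+\gamma\Vm]=[0,\Vm]$. By Hoeffding's inequality, each of
\begin{equation}\label{eq:noise}
\bar BU(z,a)\le\hat BU(z,a)+t,\qquad \bar BL(z,a)\ge\hat BL(z,a)-t
\end{equation}
fails with probability at most $\exp(-2nt^2/\Vm^2)=\delta/(2|\Z||\A|)$. With probability at least $1-\delta$, both hold in every cell.

\emph{Step 3: comparison.} Maximizing over actions gives $|V(x)-\hat V(\phi(x))|\le e$ for all $x$. Hence
\begin{equation}\label{eq:sandwich}
L\circ\phi\le V\le U\circ\phi,\qquad \hat V-e\le L,\qquad U\le\hat V+e .
\end{equation}
Fix $(x,a)$ and evaluate all abstract functions at $(\phi(x),a)$. Using \eqref{eq:sandwich}, \eqref{eq:bias}, \eqref{eq:noise} and again \eqref{eq:sandwich}, in that order,
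\begin{align*}
Q&\le BU\le\bar BU+\eta\le\hat BU+\eta+t\le\hat Q+\gamma e+\eta+t,\\
Q&\ge BL\ge\bar BL-\eta\ge\hat BL-\eta-t\ge\hat Q-\gamma e-\eta-t .
\end{align*}
Thus $e\le\gamma e+\eta+t$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:q}]
Take both $\hat B$ and $\bar B$ to be the backup of $\bar\M$, and let $\hat Q,\hat V$ be its optimal value functions. Then \eqref{eq:noise} holds with $t=0$, and Steps~1 and~3 are unchanged.
\end{proof}

\section{Proofs of the Refinements}

\subsection{Optimal Approximation Term}\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Since $e\le\Vm$, we may assume $c<\Vm$. Replace $U$ and $L$ by
\[
U_c:=\max(U,c),\qquad L_c:=\min(L,\Vm-c).
\]
These functions are nonrandom and take values in $[0,\Vm]$, so Step~2 applies to them. Each takes values in an interval of length $\Vm-c$, so \eqref{eq:bias} holds with right side $\eta-\gamma\tau c$.

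Suppose that the event of Step~2 occurs and that $e>c$. Because $0\le\hat V\le\Vm$, we have $c\le\hat V+e$ and $\Vm-c\ge\hat V-e$. So \eqref{eq:sandwich} remains true for $U_c$ and $L_c$. Step~3 now gives
\[
(1-\gamma)e\le\eta-\gamma\tau c+t=(1-\gamma)c,
\]
a contradiction. The noiseless case is the same with $t=0$.
\end{proof}

\subsection{Dependent Samples}\label{app:dep}

\begin{proof}[Proof of Theorem~\ref{thm:dep}]
Define $\bar B$ from Definition~\ref{def:model}, taking $w$ to be the empirical distribution of the pairs $(x_i,\theta_i)$ in each cell. On $G$ this is an $\epsilon_\theta$-model, so Step~1 holds. The functions $U_c$ and $L_c$ are still nonrandom. Only Step~2 needs a new justification, and we use the exponential martingale argument of \citet{azuma}.

Fix a cell, a nonrandom $f:\Z\to[0,\Vm]$, and a sign $\sigma\in\{-1,1\}$. Let $\mathcal F_i$ contain the history up to and including the choice of $(\theta_i,x_i,a_i)$. Let $I_i$ indicate that sample $i$ falls in the cell; it is $\mathcal F_i$-measurable. Put
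\[
Y_i:=r_i+\gamma f(z_i'),\qquad m:=\sum_iI_i,\qquad S:=\sigma\sum_iI_i\big(Y_i-\E[Y_i\mid\mathcal F_i]\big).
\]
When $m\ge1$, we have $S=\sigma m(\hat Bf-\bar Bf)$ at this cell. Applying Hoeffding's lemma conditionally to each term, from last to first, gives
\[
\E\exp\big(\lambda S-\lambda^2\Vm^2m/8\big)\le1 .
\]
Take $\lambda=4t/\Vm^2$. On the event $\{m\ge n,\ S\ge mt\}$, the exponent is at least $2nt^2/\Vm^2$. By Markov's inequality, this event has probability at most $\delta/(2|\Z||\A|)$.

Take a union bound over all cells and over $(f,\sigma)\in\{(U_c,-1),(L_c,1)\}$. The probability that $G$ occurs and \eqref{eq:noise} fails for $U_c$ or $L_c$ is then at most $\delta$. The rest of the proof in Appendix~\ref{app:sharp} is deterministic and applies as written.
\end{proof}

\end{document}
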